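# SQUARE-ROOT LAW FOR TOMOGRAPHIC SAMPLING OF PIECEWISE POLYNOMIALS WITH POLYGONAL BOUNDARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shukla and Dragotti recover a convex polygon with $N$ corners from $N+1$ Radon projections computed from its samples, and they allow the polygon to carry a polynomial. We ask how many projections are needed when the image consists of many pieces, all of unknown position and intensity. The directions are fixed in advance and the data are exact.

For images made of $N$ non-overlapping triangles carrying polynomials of degree at most $d$, we show that the answer is of order $(d+1)\sqrt N$. For piecewise constant images with $E$ edges, which may cross, it is $2\sqrt E+O(\log E)$. For sums of $N$ polynomially weighted simplices in $\mathbb R^n$, which may overlap, it is of order $(d+1)^{n-1}N^{1-1/n}$ for fixed $n$. The lower bounds hold for every choice of directions, and the upper bounds for almost every choice.

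***Index Terms*—** Signal sampling, Finite rate of innovation, Radon transforms, Piecewise polynomials, Moments, Uniqueness.

## 1. INTRODUCTION

A signal with finite rate of innovation (FRI) is described by finitely many parameters per unit volume. Many such signals can be recovered from their samples by annihilating filters [2, 3]. In two or more dimensions the problem can be reduced to one dimension through the Radon transform [4]. Shukla and Dragotti [1] obtain the moments of the projections directly from the samples, and they back-project $N+1$ projections to locate the $N$ corners of a polygon. This count goes back to Rényi's theorem on point masses [5].

For some signals far fewer projections carry all the information. Four suitable directions determine every bilevel convex set in the plane [6]. Almost every choice of $O(\log N\log\log N)$ directions determines every set of $N$ points in the plane [7], and the same holds in any fixed dimension [8]. For a convex polytope with a polynomial density, $n+1$ directions locate the corners, provided that they are in general position *relative to that polytope* [9].

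These results do not cover an image with many pieces and many intensities. For such signals, counting parameters as in [12] shows that the number of fixed directions can be taken linear in the number of degrees of freedom. We are not aware of an earlier sublinear bound.

In this paper we find the correct order. A sum of $N$ simplices in $\mathbb R^n$ with polynomial weights of degree $d$ has on the order of $D=(d+1)^nN$ degrees of freedom. We prove that on the order of $D^{1-1/n}$ projections are necessary and sufficient, with constants depending only on $n$. In the plane this is the square-root rule familiar for images with $D$ resolution cells [13], although the mesh is now unknown and arbitrarily fine. In the plane we prove necessity even when the triangles do not overlap. For piecewise constant images counted by their edges, we also find the leading constant. All the results concern uniqueness, and no claim is made about stability or running time.

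The remaining sections are arranged as follows. Section 2 describes how a projection can hide a corner. Section 3 treats piecewise constant images, piecewise polynomials and higher dimensions in turn. Section 4 concludes.

## 2. TOMOGRAPHIC TOOLS

### 2.1. Radon transform and corner expansion

Let $n\ge2$, and let $\mathcal S_n(N,d)$ be the class of signals

$$g=\sum_{j=1}^N p_j\,\mathbf 1_{T_j}, \tag{1}$$

where the $T_j\subset\mathbb R^n$ are $n$-dimensional simplices and the $p_j$ are real polynomials of degree at most $d$, possibly zero. Signals that agree almost everywhere are identified. The projection along a direction $u\ne0$ and its moments are

$$R_g(t,u)=\int g(x)\,\delta(t-u\cdot x)\,dx,\qquad \mu_k(u)=\int g(x)\,(u\cdot x)^k\,dx .$$

Directions $u_1,\dots,u_m$ *determine* a class if no two members have the same $m$ projections. A *ghost* is a nonzero signal whose $m$ projections all vanish. The directions are *generic* if their $mn$ coordinates are algebraically independent over $\mathbb Q$. Almost every choice is generic.

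For a signal $f$ of the form (1), put $F(u)=\int f(x)e^{u\cdot x}dx$. The projection along $u$ vanishes exactly when $F(\tau u)=0$ for all $\tau$. For a simplex $T$ we have the classical formula

$$\int_Te^{u\cdot x}dx=\sum_v\frac{n!\operatorname{vol}(T)}{\prod_{w\ne v}u\cdot(v-w)}\,e^{u\cdot v},$$

where $v$ and $w$ run over the corners of $T$. Applying $p_j(\partial_u)$ and summing, as in [9], gives

$$F(u)=\sum_{v}H_v(u)\,e^{u\cdot v},\qquad H_v=\sum_{j}p_j(v+\partial_u)\,\frac{n!\operatorname{vol}(T_j)}{\prod_{w\ne v}u\cdot(v-w)} . \tag{2}$$

The second sum is over the $N_v$ simplices that have $v$ as a corner. We write $H_v=\sum_{h=0}^dH_{v,h}$, where the rational function $H_{v,h}$ is homogeneous of degree $-n-h$.

Contributions of different simplices may cancel. Let $V=\{v:H_v\ne0\}$ be the set of *essential corners*. It is nonempty if $f\ne0$.

### 2.2. Hidden corners

We make four observations about $f$. The first is the usual annihilating filter recurrence, see [9, 11].

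**(a)** *Suppose that $V$ lies in a set $S$ of $s$ points. If $\mu_k(u)=0$ for all $k<(d+1)s-n-d$, then the projection along $u$ vanishes.*

Let $\phi(\tau)=\tau^{n+d}F(\tau u)=\sum_k\mu_k(u)\tau^{k+n+d}/k!$. If $u$ avoids the poles in (2), then $\phi$ is a sum of terms $q_v(\tau)e^{\tau u\cdot v}$ with $\deg q_v\le d$. Hence

$$\prod_{v\in S}(\partial_\tau-u\cdot v)^{d+1}\phi=0 .$$

By continuity this holds for every $u$. The equation has order $(d+1)s$, and the first $(d+1)s$ Taylor coefficients of $\phi$ vanish. Therefore $\phi=0$.

**(b)** *If $f$ is a ghost for $m$ generic directions, then*

$$m<\big((d+1)|V|\big)^{n-1},\qquad\text{and}\qquad m\le|V|-3\ \text{ if }n=2,\ d=0. \tag{3}$$

Since $f\ne0$, some projection is nonzero. By (a), some form $\mu_k$ with $k<(d+1)|V|-n-d$ is not identically zero. This form vanishes at $u_1,\dots,u_m$. Generic points impose independent conditions on forms of degree $k$, so $m<\binom{k+n-1}{n-1}\le(k+1)^{n-1}$. This gives both inequalities.

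**(c)** *Suppose that the projection along $u$ vanishes, and that $v\in V$ satisfies $u\cdot w\ne u\cdot v$ for all other $w\in V$. If $L$ and $G=LH_{v,h}$ are polynomials, then $G(u)=0$.*

Choose $z$ orthogonal to no edge of any $T_j$. For each $w\in V$, expand

$$H_w\big(\tau(u+\varepsilon z)\big)\,e^{\varepsilon\tau z\cdot w}=\sum_l c_{w,l}(\tau)\,\varepsilon^l$$

as a Laurent series in $\varepsilon$. The coefficients are Laurent polynomials in $\tau$. Since $F$ is entire and $F(\tau u)=0$, we have $\sum_wc_{w,l}(\tau)e^{\tau u\cdot w}=0$ for every $l\le0$.

Distinct exponentials are linearly independent over the rational functions, so $c_{v,l}=0$ for $l\le0$. Thus $H_v(\tau(u+\varepsilon z))=O(\varepsilon)$ for every $\tau\ne0$. Separating powers of $\tau$ gives $H_{v,h}(u+\varepsilon z)=O(\varepsilon)$, and hence $G(u)=0$.

**(d)** *Suppose that each $T_j$ has a facet whose hyperplane contains no facet of any other simplex in (1). Then $f=0$ only if every $p_j=0$.*

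Indeed, across a typical point of that facet, the polynomial representing $f$ changes by $p_j$.

By (c), a projection hides an essential corner in one of two ways. Either another essential corner has the same projected position, or the direction is a zero of the corner's own function. We show next that the first way is rare.

### 2.3. Coincidences along generic directions

Let $u_i$, $i\in I$, be generic directions, and let $V\subset\mathbb R^n$ be any nonempty finite set. For $v\in V$, let $a_V(v)$ be the number of $i\in I$ such that $u_i\cdot w=u_i\cdot v$ for some other $w\in V$.

Estimates for such coincidences, with an extra $\log\log$ factor, underlie the results on point sets in [7, 8]. We need an averaged form, and we include a proof.

**Lemma 1.** *For generic directions,*

$$\sum_{v\in V}a_V(v)\le2n^2|V|\ln|V|. \tag{4}$$

*Proof.* Put $\lambda=1-n^{-2}$ and $Z(V,I)=\sum_v\lambda^{a_V(v)}$. Let $K(V,I)$ be the vector space of maps $y:V\to\mathbb R^n$ that preserve all coincidences:

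$$u_i\cdot(v-w)=0\quad\Longrightarrow\quad u_i\cdot\big(y(v)-y(w)\big)=0\qquad(i\in I).$$

It contains the constant maps and the identity. Its dimension is therefore at least $n$, and at least $n+1$ if $|V|\ge2$. We prove by induction on $|V|+|I|$ that

$$\dim K(V,I)\le nZ(V,I). \tag{5}$$

Write $K=K(V,I)$, $k=\dim K$ and $Z=Z(V,I)$. If there are no coincidences, both sides of (5) equal $n|V|$.

Otherwise, choose $j\in I$ for which the set $P$ of pairs $v\ne w$ with $u_j\cdot(v-w)=0$ is nonempty. Define

$$\Delta y=\big(y(v)-y(w)\big)_{(v,w)\in P},\qquad r=\dim\Delta(K).$$

Let $Z_j$ be the part of the sum $Z$ that comes from points occurring in $P$.

*Discarding the direction $u_j$.* Let $K'=K(V,I\setminus\{j\})$. The map $\rho:K'\to\mathbb R^P$ given by $\rho(y)=u_j\cdot\Delta y$ has kernel $K$.

By algebraic independence, for each $l=1,\dots,n$ there is a derivation $\partial_l$ of the field $\mathbb R$ that takes the $l$-th coordinate of $u_j$ to $1$ and all other coordinates of the directions to $0$. Apply $\partial_l$ to the equations satisfied by $y\in K$. This gives $\partial_ly\in K'$ and $\rho(\partial_ly)=-(\Delta y)_l$, where $(\Delta y)_l\in\mathbb R^P$ is the $l$-th coordinate of $\Delta y$.

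Every coordinate of $\Delta y$ thus lies in the image of $\rho$. Since $u_j\cdot\Delta y=0$, the first $n-1$ coordinates determine $\Delta y$. Hence $r\le(n-1)(\dim K'-k)$. Moreover, $Z(V,I\setminus\{j\})=Z+Z_j/(n^2-1)$. The induction hypothesis now gives

$$k+\frac r{n-1}\le nZ+\frac{nZ_j}{n^2-1}. \tag{6}$$

Let $K_0=K\cap\ker\Delta$, and suppose first that $K_0$ contains only constants. Then $r=k-n$, and (6) with $Z_j\le Z$ gives $(k-1)(n+1)\le n^2Z$. Since $k\ge n+1$, the left side is at least $nk$. This proves (5) in this case.

*Merging the pairs in $P$.* Suppose now that $K_0$ contains a nonconstant map. Consider the finitely many equations $y(v)=y(w)$ and $u_i\cdot(y(v)-y(w))=0$. Choose $y\in K_0$ that satisfies only those which hold throughout $K_0$. Then $Y=y(V)$ has $2\le|Y|<|V|$. Every member of $K_0$ is the composition of $y$ with a member of $K(Y,I)$. By induction, $k-r\le nZ(Y,I)$.

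Let $W=y^{-1}(q)$ be a fibre. A point that coincides with $v\in W$ along $u_i$ either lies in $W$, or gives a coincidence for $q$ in $Y$. Hence $a_V(v)\le a_Y(q)+a_W(v)$, and

$$\sum_{v\in W}\lambda^{a_V(v)}\ge\lambda^{a_Y(q)}Z(W,I).$$

Here $Z(W,I)=1$ if $|W|=1$. Otherwise $Z(W,I)\ge(n+1)/n$ by induction. Every point occurring in $P$ lies in a fibre of the second kind, so $Z(Y,I)\le Z-Z_j/(n+1)$. Consequently,

$$k-r\le nZ-\frac{nZ_j}{n+1}. \tag{7}$$

Adding $n-1$ times (6) to (7) gives $nk\le n^2Z$, which is (5).

From (5) we get $Z\ge1$, so some point $v$ has $a_V(v)\le n^2\ln|V|$. Deleting $v$ lowers the left side of (4) by at most $2a_V(v)$, because for each direction at most one other point loses its coincidence. Repeating the deletion proves (4). ∎

### 2.4. Example: a ghost with $m+3$ corners

Let $u_1,\dots,u_m$ be arbitrary directions in the plane. Take points $v_0,\dots,v_{m+2}$, no three collinear, and form the $\binom{m+2}2$ triangles on them that have $v_0$ as a corner. This is the basis of polytopal measures used in [10].

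By (d), the combinations of these triangles with constant weights form a space of dimension $\binom{m+2}2$. By (a), the map from this space to the lists of forms $(\mu_0,\dots,\mu_m)$ is injective. These lists also form a space of dimension $\binom{m+2}2$, so the map is bijective. There is therefore a combination $f$ with

$$\mu_0=\dots=\mu_{m-1}=0,\qquad\mu_m(u)=\prod_{i=1}^m\det(u,u_i).$$

It is nonzero, and by (a) it is a ghost. Its corners were chosen without reference to the directions. Only its intensities depend on them.

## 3. SAMPLING OF PIECEWISE POLYNOMIALS

### 3.1. Sampling setup and kernel

As in [1], we observe the samples $S_j=\int g(x)\varphi(x-j)\,dx$, $j\in\mathbb Z^n$. The kernel $\varphi$ is bounded and compactly supported, and it reproduces polynomials of total degree at most $J$. For $k\le J$ we can write $(u\cdot x)^k=\sum_jC_j^k(u)\varphi(x-j)$, and so

$$\mu_k(u)=\sum_jC_j^k(u)\,S_j .$$

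The difference of two signals in $\mathcal S_n(N,d)$ has at most $2(n+1)N$ corners. By (a), when

$$J=2(n+1)(d+1)N, \tag{8}$$

two such signals have the same projection along $u$ exactly when they have the same moments $\mu_0(u),\dots,\mu_J(u)$. The samples therefore supply any projection that we choose. It remains to count the directions.

### 3.2. Piecewise constant images

We say that a compactly supported image $g$ in the plane *has at most $E$ edges* if

$$\nabla g=\sum_ec_e\,\nu_e\,\delta_e ,$$

where $e$ runs over at most $E$ segments, $c_e$ is a constant, $\nu_e$ is a unit normal to $e$, and $\delta_e$ is length measure on $e$. The segments may cross. Such an image is a finite sum of triangles with constant weights.

*Sufficiency.* Suppose that the difference $f$ of two such images is a ghost for $m$ generic directions. It has at most $2E$ edges. Transforming $\nabla f$ gives

$$-uF(u)=\sum_{e=[v,w]}c_e\,\nu_e\,|e|\,\frac{e^{u\cdot w}-e^{u\cdot v}}{u\cdot(w-v)} .$$

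Let $\deg v$ be the number of edges ending at $v$, and let $L_v$ be the product of their linear forms $u\cdot(w-v)$. Comparison with (2) shows that both components of $uL_vH_v$ are polynomials. Hence, for $v\in V$, the product $L_vH_v$ is a nonzero form of degree $\deg v-2$.

This form vanishes on at most $\deg v-2$ of the directions. By (c), therefore,

$$m-a_V(v)\le\deg v-2 .$$

We have $|V|\le\sum_{v\in V}\deg v\le4E$. Summing over $V$ and using (4), we obtain

$$|V|\,\big(m+2-8\ln(4E)\big)\le4E .$$

By (3), $|V|\ge m+3$. If $m\ge2\sqrt E+8\ln(4E)$, both factors on the left exceed $2\sqrt E$, which is a contradiction.

*Necessity.* Divide the triangles of the ghost in Section 2.4 into two groups of nearly equal size, and write $f=g_1-g_2$ accordingly. Each triangle contributes one edge opposite $v_0$, and there are $m+2$ edges through $v_0$. Each of the two images thus has at most

$$\left\lceil\frac12\binom{m+2}2\right\rceil+m+2\le\frac{(m+4)^2}4$$

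edges. We have proved the following.

**Proposition 1.** *Consider the compactly supported piecewise constant images in the plane with at most $E$ edges, crossings being allowed. Any $m\ge2\sqrt E+8\ln(4E)$ generic directions determine them. No set of $m\le2\sqrt E-4$ directions does.*

### 3.3. Piecewise polynomials

*Sufficiency.* The argument works in every dimension, so we keep $n$ general. Put

$$D=(d+1)^nN,\qquad C_n=4(n+1)(n^2+1).$$

Suppose that $f\in\mathcal S_n(2N,d)$ is a ghost for $m\ge C_nD^{1-1/n}$ generic directions.

Fix $v\in V$, and choose $h$ with $H_{v,h}\ne0$. In (2), each of the $N_v$ simplices at $v$ enters $H_{v,h}$ only through the $n^2$ coordinates of its edges at $v$, and through the Taylor coefficients of order $h$ of its weight at $v$. These are at most

$$B=n^2+\binom{d+n-1}{n-1}\le(n^2+1)(d+1)^{n-1}$$

numbers. Clearing denominators gives a nonzero polynomial $G=LH_{v,h}$ over a field of transcendence degree at most $BN_v$.

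Suppose that $b$ of the directions are zeros of $G$. Adjoining their coordinates gives a field of transcendence degree at most $BN_v+b(n-1)$. This field contains $bn$ algebraically independent numbers, so $b\le BN_v$. By (c),

$$m-a_V(v)\le BN_v .$$

Now $|V|\le\sum_{v\in V}N_v\le2(n+1)N$. Summing over $V$ and using (4), we obtain

$$|V|\,\big(m-2n^2\ln|V|\big)\le2(n+1)BN. \tag{9}$$

Since $\ln|V|\le\ln(2n+2)+\ln N\le(n+1)\sqrt N$, our choice of $m$ gives $2n^2\ln|V|\le m/2$. Thus (9) implies

$$m|V|\le C_n(d+1)^{n-1}N .$$

On the other hand, (3) gives $|V|>m^{1/(n-1)}/(d+1)$. Together these yield $m^{n/(n-1)}<C_nD$, contrary to the choice of $m$. Hence

$$\text{any }m\ge C_nD^{1-1/n}\text{ generic directions determine }\mathcal S_n(N,d). \tag{10}$$

*Necessity without overlaps.* Let $n=2$. The ghost of Section 2.4 is of no direct use here, because its edges can have on the order of $m^4$ crossings. We build another ghost, and divide it between two images so that all crossings occur between the images. The idea of drawing a subdivided graph in two crossing-free layers comes from graph drawing [14]. Here the layers must also be functions, whose difference has only the original corners.

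Fix $k\ge1$ and put $\varepsilon=3^{-k}$. For $1\le i,j\le k$, let $T_{ij}$ be the thin triangle with corners

$$(3^i,0),\qquad(0,3^j),\qquad\big(0,(1+\varepsilon)3^j\big).$$

These $k^2$ triangles have only $3k$ corners in total. Consider the signals $f=\sum p_{ij}\mathbf 1_{T_{ij}}$ with $\deg p_{ij}\le d$. By (d), they form a space of dimension $k^2(d+1)(d+2)/2$. By (a), the vanishing of one projection imposes at most $3k(d+1)$ linear conditions. Therefore, for any $m$ directions with

$$m<k(d+2)/6, \tag{11}$$

this space contains a ghost $f$.

Write $\ell_{ij}(x)=3^j(1-3^{-i}x)$, so that $T_{ij}$ lies between the graphs of $\ell_{ij}$ and $(1+\varepsilon)\ell_{ij}$. Cut $T_{ij}$ along $x=1$ and $x=3^i/2$ into three parts.

1. *The tip $A_{ij}$, where $3^i/2\le x\le3^i$.* Tips with different $i$ lie in disjoint vertical strips. Tips with the same $i$ meet only at $(3^i,0)$.

2. *The middle $M_{ij}$, where $1\le x\le3^i/2$.* This trapezoid lies in the horizontal strip $3^j/2\le y\le(1+\varepsilon)3^j$, and these strips are disjoint for different $j$. For the same $j$, for $i<i'$ and for $x\ge1$, we have
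$$\ell_{i'j}(x)-\ell_{ij}(x)\ge2\cdot3^{j-k}>\varepsilon\,\ell_{ij}(x).$$
The middles are therefore pairwise disjoint.

3. *The base, where $0\le x\le1$.* Its indicator is $\mathbf 1_{U_{ij}}-\mathbf 1_{L_{ij}}$, where
$$U_{ij}=\{0\le x\le1,\ 3^j/2\le y\le(1+\varepsilon)\ell_{ij}(x)\},$$
$$L_{ij}=\{0\le x\le1,\ 3^j/2\le y\le\ell_{ij}(x)\}.$$
These trapezoids lie in the same horizontal strip as $M_{ij}$. For fixed $j$, the $U_{ij}$ increase with $i$, and consecutive ones differ by a triangle. Hence $\sum_ip_{ij}\mathbf 1_{U_{ij}}$ is a piecewise polynomial on $k+1$ non-overlapping triangles. The same is true of $\sum_ip_{ij}\mathbf 1_{L_{ij}}$.

Now set

$$g_1=\sum_{i,j}p_{ij}\big(\mathbf 1_{A_{ij}}+\mathbf 1_{U_{ij}}\big),\qquad g_2=\sum_{i,j}p_{ij}\big(\mathbf 1_{L_{ij}}-\mathbf 1_{M_{ij}}\big).$$

Then $g_1-g_2=f$. The two images have degree at most $d$ on $2k^2+k$ and $3k^2+k$ non-overlapping triangles, respectively. Both counts are at most $4k^2$.

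For $N\ge4$, take $k=\lfloor\sqrt N/2\rfloor\ge\sqrt N/4$. For $N<4$, take $k=1$ and compare $f$ with the zero image. In both cases (11) holds whenever $m<(d+1)\sqrt N/24$. Combining this with (10), where $C_2=60$, we arrive at the following.

**Proposition 2.** *Consider the images in the plane that are polynomials of degree at most $d$ on each of at most $N$ triangles with disjoint interiors, and zero elsewhere. Any $m\ge60(d+1)\sqrt N$ generic directions determine them. No set of $m<(d+1)\sqrt N/24$ directions does.*

Positivity does not change the order. We can add the same large constant to $g_1$ and $g_2$ on a triangle containing both supports in its interior. Each image is then nonnegative, and is piecewise polynomial on a triangulation with at most $6N+1$ triangles.

Some condition on the directions is needed for sufficiency. The two regular $m$-gons formed by alternate corners of a regular $2m$-gon are exchanged by $m$ reflections. They therefore have the same projections along $m$ equally spaced directions, and each consists of only $m-2$ triangles.

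### 3.4. Multidimensional extension

Sufficiency in $\mathbb R^n$ is (10). For necessity, let $k\ge n$ be the largest integer with $\binom kn\le N$. The inequalities $\binom kn\ge(k/n)^n$ and $\binom kn\ge\binom{k+1}n/(n+1)$ give

$$k+1\le2nN^{1/n},\qquad\binom kn>\frac N{n+1}.$$

Take $k+1$ points, no $n+1$ of them on a hyperplane, and form the $\binom kn$ simplices on them that share one fixed corner. By (d), their combinations with weights of degree at most $d$ form a linear subspace of $\mathcal S_n(N,d)$ of dimension $\binom kn\binom{d+n}n$. By (a), the vanishing of one projection imposes at most $(d+1)(k+1)$ linear conditions. A determining set of $m$ directions must therefore satisfy

$$m\ge\frac{\binom kn\binom{d+n}n}{(d+1)(k+1)}\ge\frac{D^{1-1/n}}{2n\,(n+1)!}.$$

The directional differences used in [1] require lattice directions, and the bound (10) can be attained with these. Fix $m\ge C_nD^{1-1/n}$, and let $J$ be given by (8). By (a), a list of directions fails exactly when some $f\in\mathcal S_n(2N,d)$ has a nonzero geometric moment of order at most $J$, while $\mu_l(u_i)=0$ for all $l\le J$ and all $i$.

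The moments are semialgebraic functions of the corners and coefficients. By the Tarski–Seidenberg theorem [15], the failing lists form a semialgebraic set. This set contains no generic list, so it has empty interior and lies in the zero set of a nonzero polynomial. Some list of nonzero integer vectors lies outside that zero set. With Section 3.1, this completes the proof of our last result.

**Proposition 3.** *Let $n\ge2$, $N\ge1$ and $d\ge0$. Let $M$ be the least number of fixed directions that determine all sums of $N$ possibly overlapping simplices in $\mathbb R^n$ with polynomial weights of degree at most $d$. Then*

$$\frac{(d+1)^{n-1}N^{1-1/n}}{2n\,(n+1)!}\ \le\ M\ \le\ \left\lceil C_n(d+1)^{n-1}N^{1-1/n}\right\rceil,\qquad C_n=4(n+1)(n^2+1).$$

*Almost every list of directions of the size on the right is determining, and so is some list of integer vectors. The projections are determined by the samples whenever the kernel reproduces polynomials of total degree $2(n+1)(d+1)N$.*

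## 4. CONCLUSION

We have determined the order of the number of fixed Radon projections needed for piecewise polynomials with unknown polygonal pieces. In the plane it is the square root of the number of degrees of freedom. In $\mathbb R^n$, with overlaps allowed, the exponent is $1-1/n$.

Two questions remain open. For $n\ge3$ our lower bound uses overlapping simplices, and we do not know the correct exponent for non-overlapping ones. We also do not have an efficient reconstruction algorithm that works with this number of projections.
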